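# A Multilevel Finite-Difference Trust-Region Method with Optimal Dimension Exponent for Convexly Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to find an $\epsilon$-approximate stationary point of a nonconvex function over a closed convex set in $\mathbb R^n$. Let the $p$-th derivative be $L$-Lipschitz and let $F$ bound the initial gap. We give a finite-difference trust-region method that needs $\mathcal O\big(n^p+n^{(p+1)/2}L^{1/p}F\epsilon^{-(p+1)/p}\big)$ evaluations, with a logarithmic factor on the first term when $L$ is unknown. For $p=1$ this is the order obtained by Davar and Grapiglia. For $p\ge3$ it lowers the exponent of $n$ in the second term from $p-1+1/p$ to $(p+1)/2$. For every $p\ge2$ we prove a lower bound for randomized methods that matches both terms up to an arbitrarily small power of $n$, whenever the bound is polynomial in $n$.

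## 1 Introduction

### 1.1 Problem and Contributions

This paper concerns the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega,$$
in which $\Omega\subseteq\mathbb R^n$ is a known closed convex set and $f$ is smooth and possibly nonconvex. Only exact values of $f$ are available, and the cost of a method is the number of values it requests. We write $F$ for a bound on $f(x_0)-\inf_\Omega f$.

Davar and Grapiglia [1] introduced the finite-difference trust-region method TRFD-S for this problem. Their main theorem assumes an $L$-Lipschitz gradient and uses an estimate $\sigma$ of $L$. It states that $\mathcal O(nLF(L\epsilon/\sigma)^{-2})$ evaluations produce an $(L\epsilon/\sigma)$-approximate stationary point. In high dimension this order is optimal for that class of functions [2, 3]. However, the guarantee does not improve when $f$ is smoother.

Suppose that the $p$-th derivative of $f$ is $L$-Lipschitz, and put
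$$W=L^{1/p}F\,\epsilon^{-(p+1)/p}.$$
With exact derivatives, $\mathcal O(W)$ oracle calls suffice [4], and this is optimal [5]. Computing the derivatives by differences gives $\mathcal O(n^pW)$ evaluations; see [6] for $p=2$. Using the lazy Hessians of [7], Doikov and Grapiglia [8] obtained $\mathcal O(n^{3/2}W)$ for $p=2$, with convex constraints allowed. For general $p$ they obtained $\mathcal O(n^{1/p}W)$ calls to an oracle of order $p-1$ [9], which amounts to $\mathcal O(n^{p-1+1/p}W)$ function values. Value-based trapping methods with cost polynomial in $n$ appear in [12].

Without constraints, $\mathcal O(n^{1/3}W)$ gradients, and hence $\mathcal O(n^{4/3}W)$ values, suffice for $p=2$ [10, 11]. With constraints, an $\epsilon^{-2}$ barrier for deterministic first-order methods is studied in [13]. All the bounds above omit start-up terms.

We determine the best exponent of $n$ under convex constraints.

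1. **Upper bound (Theorem 3.3).** For every $p\ge1$, $\mathcal O(n^p+n^{(p+1)/2}W)$ evaluations suffice. If $L$ is unknown, the first term acquires a logarithm and the accuracy is still $\epsilon$. Our stationarity measure dominates the one in [1].
2. **Lower bound (Theorem 4.5).** Fix $p\ge2$ and $\delta,\gamma>0$. For large $n$ and $W\le n^\gamma$, every randomized method needs $n^{-\delta}(n^p+n^{(p+1)/2}W)$ evaluations on some convex set.

| Exponent of $n$ in front of $W$ | $p=1$ | $p=2$ | $p=3$ | $p=4$ | general $p$ |
|---|---|---|---|---|---|
| From [1, 8, 9] | $1$ | $3/2$ | $7/3$ | $13/4$ | $p-1+1/p$ |
| This paper | $1$ | $3/2$ | $2$ | $5/2$ | $(p+1)/2$ |

To our knowledge, the upper bound is new for $p\ge3$ and the lower bound is new for $p\ge2$. In particular, the exponent $3/2$ of [8] is optimal, and the unconstrained exponent $4/3$ does not extend to general convex sets.

The method extends the lazy updates of [7, 8, 9] from the highest derivative to all derivatives: the term of order $j$ is recomputed every $n^{j-1}$ steps. The lower bound stores a hard search problem in the coefficients of $f$ and applies the lifting theorem of [14]. Lifting was used for local search and potential games in [15, 16]. Converting linear measurements into messages by rounding is an idea from sparse recovery [17].

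### 1.2 Contents

Section 2 lists the assumptions and three tools. Section 3 describes the method and proves the upper bound. Section 4 proves the lower bound, and Section 5 records what remains open.

### 1.3 Notations

Vector norms are Euclidean, and $\mathbb B(x,\rho)$ is a closed ball. The norm of a multilinear form is its maximum over unit arguments. A vector $v$ is a *feasible direction* of a convex set at $x$ if $x+tv$ lies in the set for some $t>0$. We write $[s]$ for an integer nearest to $s$.

## 2 Assumptions and Auxiliary Results

Fix an integer $p\ge1$. Our assumptions are the following.

> **A1.** $\Omega$ is closed and convex, and $x_0\in\Omega$.
>
> **A2.** $f:\mathbb R^n\to\mathbb R$ is $p$ times differentiable, and $D^pf$ is $L$-Lipschitz with $L>0$.
>
> **A3.** $f(x_0)-\inf_\Omega f\le F<\infty$.

The stationarity measure of [1] is
$$\psi_r(x)=\tfrac1r\max\{-\langle\nabla f(x),s\rangle:\ x+s\in\Omega,\ \|s\|\le r\}.$$
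We use the larger quantity
$$\psi(x)=\sup_{r>0}\psi_r(x)=\sup\{-\langle\nabla f(x),v\rangle:\ v\text{ a feasible direction at }x,\ \|v\|\le1\}.$$
It equals the distance from $-\nabla f(x)$ to the normal cone of $\Omega$ at $x$. We write $\psi(m;x)$ for the same measure applied to another function $m$.

Let $\mathcal D^j_\tau e(b)$ be the symmetric tensor of forward differences of order $j$ of a function $e$ at $b$. Its entry $(i_1,\dots,i_j)$ is obtained by applying the operators $e\mapsto(e(\cdot+\tau \mathbf e_{i_l})-e)/\tau$ for $l=1,\dots,j$. The whole tensor uses $\binom{n+j}{j}\le(j+1)n^j$ values of $e$. The first lemma is a standard error estimate.

**Lemma 2.1.** If $D^je$ is $E$-Lipschitz on $\mathbb B(b,j\tau)$, then $\|\mathcal D^j_\tau e(b)-D^je(b)\|\le jn^{j/2}E\tau$.

*Proof.* Each entry is the average of the corresponding partial derivative over the points $b+\tau\sum_lt_l\mathbf e_{i_l}$, $t\in[0,1]^j$. Its error is therefore at most $jE\tau$. The norm of a tensor is at most the Euclidean norm of its $n^j$ entries. ∎

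The next lemma shows that a convex constraint can absorb any known smooth function and any known change of variables, while adding only a quadratic to the objective.

**Lemma 2.2.** Let $Y\subset\mathbb R^{n_1}$ be nonempty, compact and convex. Let a real function $\phi$ and a map $X$ into $\mathbb R^{n_2}$ be $C^2$ near $Y$. Let $\mathcal G$ be a family of $C^2$ functions on $\mathbb R^{n_2}$ whose gradients and Hessians are uniformly bounded on bounded sets. Let $\zeta>0$ and $n>n_1+n_2$.

Then there are a closed convex set $\Omega\subset\mathbb R^n$, a point $x_0\in\Omega$, a quadratic $f_0$, a linear map $x\mapsto y(x)$ sending $\Omega$ into $Y$, and a coordinate projection $x\mapsto u(x)$ with the following property. For every $g\in\mathcal G$, the functions $f=f_0+g\circ u$ and $\Psi=\phi+g\circ X$ satisfy:

(a) $f(x_0)-\inf_\Omega f\le\max_Y\Psi-\min_Y\Psi+1$;

(b) if $\psi(x)\le1$, then every feasible direction $v$ of $Y$ at $y=y(x)$ satisfies
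$$-\langle\nabla\Psi(y),v\rangle\le3\|X'(y)v\|+\zeta\|v\|.$$

*Proof.* Padding $X$ with zeros and rescaling $y$, we may assume $n=n_1+n_2+1$ and $\zeta=2$. Take a closed ball $\mathcal B$ containing the $1$-neighborhood of $X(Y)$. Let $M$ bound $\|\nabla g\|$ and $\|\nabla^2g\|$ on $\mathcal B$ for all $g\in\mathcal G$. Put
$$\phi_1(y,u)=\phi(y)+\tfrac12(M+2)^2\|u-X(y)\|^2.$$
Choose $\mu$ so that $H=\phi_1+\mu\|(y,u)\|^2$ is convex on $Y\times\mathcal B$. Choose $\beta\ge2$ so that $\|\nabla H\|\le\beta$ there. Define
$$\Omega=\{(y,u,\xi)\in Y\times\mathcal B\times\mathbb R:\ \beta\xi\ge H(y,u)\},\qquad f_0=\beta\xi-\mu\|(y,u)\|^2.$$
On $\Omega$ we have $f\ge\phi_1+g$, with equality on the graph $\beta\xi=H$. Also $\phi_1+g\ge\Psi(y)-\frac{M^2}{2(M+2)^2}$. Taking $x_0$ on the graph with $u=X(y)$ proves (a).

Now let $\psi(x)\le1$. Since $\beta>1$, the point $x$ is on the graph. A segment in $Y\times\mathcal B$ lifts to a curve in the graph with at most twice its speed. Hence
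$$-\langle\nabla(\phi_1+g)(y,u),(v,v')\rangle\le2\|(v,v')\|$$
for every feasible direction $(v,v')$ of $Y\times\mathcal B$. The choice $(0,X(y)-u)$ gives $\|u-X(y)\|\le1/(M+2)$. Thus $u$ is interior to $\mathcal B$, and $\|\nabla g(u)-\nabla g(X(y))\|\le1$. The choice $(v,X'(y)v)$ now gives (b). ∎

The last tool is the main theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi, specialized to the inner product, whose discrepancy is at most $2^{-b/2}$. A *search problem* assigns a set of correct outputs to each input.

**Theorem 2.3 ([14]).** There is an absolute constant $C_0$ with the following property. Consider a search problem on $\{0,1\}^N$ with $N\ge2$, and let $b\ge C_0\log_2N$. Two players each hold $N$ strings of $b$ bits, and the $i$-th input bit is the inner product modulo $2$ of their $i$-th strings. Suppose that a protocol with public randomness exchanges at most $T$ bits and, for all strings, is correct with probability at least $0.6$. Then some randomized algorithm reads at most $C_0(1+T/b)$ input bits and, for every input, is correct with probability at least $1/2$.

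## 3 Multilevel Trust-Region Method for Convexly Constrained Problems

The model is a sum $P_1+\dots+P_p$, where $P_j$ has degree at most $j$. The term $P_j$ costs $\mathcal O(n^j)$ evaluations and is kept for $n^{j-1}$ steps, so each order costs $\mathcal O(n)$ per step. It is fitted to the residual left by the higher terms, which is why it stays accurate for that long.

**Algorithm 1.**

**Step 0.** Given $x_0\in\Omega$, $\epsilon>0$ and $\Delta_0>0$, set $k:=0$.

**Step 1.** Start cycle $k$ with $\Delta:=\Delta_k$, $y_0:=x_k$ and $i:=0$.

**Step 2.** Choose $b\in\mathbb B(y_i,\Delta)$ and $0<\tau\le\Delta/(pn^{p/2})$. For $j=p,p-1,\dots,1$, if $n^{j-1}$ divides $i$, redefine
$$P_j(x):=\tfrac1{j!}T_j[x-b,\dots,x-b],\qquad T_j:=\mathcal D^j_\tau\Big(f-\sum_{l>j}P_l\Big)(b).$$
Set $m:=P_1+\dots+P_p$.

**Step 3.** Find $y_{i+1}\in\Omega\cap\mathbb B(y_i,\Delta)$ such that
$$m(y_i)-m(y_{i+1})\ge\epsilon\Delta/4\qquad\text{or}\qquad\psi(m;y_{i+1})\le\epsilon/2.\tag{1}$$

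**Step 4.** If $f(y_i)-f(y_{i+1})<\epsilon\Delta/8$, the cycle is *unsuccessful*. Record $\hat x_k:=y_{i+1}$, set $x_{k+1}:=y_i$, $\Delta_{k+1}:=\Delta/2$ and $k:=k+1$, and go to Step 1.

**Step 5.** Set $i:=i+1$. If $i<n^{p-1}$, go to Step 2. Otherwise the cycle is *successful*. Set $x_{k+1}:=y_i$, $\Delta_{k+1}:=2\Delta$ and $k:=k+1$, and go to Step 1.

Step 3 uses no values of $f$ and can always be carried out. Take any stationary point of $m(y)+\frac{\epsilon}{4\Delta}\|y-y_i\|^2$ on $\Omega\cap\mathbb B(y_i,\Delta)$ with value at most $m(y_i)$. It satisfies the first condition in (1) if it lies on the boundary of the ball, and the second otherwise.

The following lemma shows that the errors of the levels multiply.

**Lemma 3.1.** Under A2, every model built in Step 2 satisfies
$$\|\nabla f(x)-\nabla m(x)\|\le L(5\Delta)^pn^{p(p-1)/2}\qquad\text{for all }x\in\mathbb B(y_i,\Delta).$$

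*Proof.* Let $a_j$ be the iterate at which $P_j$ was last computed, so that $a_1=y_i$. Put $\mathcal B_j=\mathbb B(a_j,3n^{j-1}\Delta)$. At most $n^j-n^{j-1}$ steps separate $a_{j+1}$ from $a_j$, so $\mathcal B_j\subset\mathcal B_{j+1}$. Let $e_j=f-\sum_{l>j}P_l$. The terms $P_l$ with $l>j$ have not changed since $P_j$ was computed.

Define $E_p=L$ and $E_{j-1}=5n^{j-1}\Delta E_j$. Suppose that $D^je_j$ is $E_j$-Lipschitz on $\mathcal B_j$, as it is for $j=p$. The ball $\mathbb B(b,j\tau)$ used for $T_j$ lies in $\mathcal B_j$. For $x\in\mathcal B_j$, Lemma 2.1 gives
$$\|D^je_{j-1}(x)\|=\|D^je_j(x)-T_j\|\le E_j(\|x-b\|+\Delta)\le E_{j-1}.$$
Hence $D^{j-1}e_{j-1}$ is $E_{j-1}$-Lipschitz on $\mathcal B_j$, and the induction continues. At $j=1$ we obtain $\|\nabla(f-m)\|\le E_0$ on $\mathcal B_1$. ∎

Define
$$\Delta_*=\tfrac15\,n^{-(p-1)/2}\Big(\frac{\epsilon}{8L}\Big)^{1/p}.$$
Below this radius, a cycle can fail only by finding an approximate stationary point.

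**Lemma 3.2.** Suppose that A1 and A2 hold. If cycle $k$ is unsuccessful and $\Delta_k\le\Delta_*$, then $\psi(\hat x_k)\le\epsilon$.

*Proof.* By Lemma 3.1, $\|\nabla f-\nabla m\|\le\epsilon/8$ on the trust region. The first condition in (1) would give $f(y_i)-f(y_{i+1})\ge\epsilon\Delta/8$. So the second holds at the failed step, and $\psi(\hat x_k)\le\epsilon/2+\epsilon/8$. ∎

### 3.1 Worst-Case Complexity Bound

We now count cycles in the way usual for trust-region methods.

**Theorem 3.3.** Suppose that A1–A3 hold. Algorithm 1 produces a point $\hat x_k\in\Omega$ with $\psi(\hat x_k)\le\epsilon$ after at most
$$1+(p+1)(p+2)\left[80\,n^{\frac{p+1}2}(8L)^{\frac1p}F\,\epsilon^{-\frac{p+1}p}+n^p\Big(1+\Big|\log_2\frac{\Delta_0}{\Delta_*}\Big|\Big)\right]$$
evaluations of $f$.

*Proof.* Suppose that none of the cycles $0,\dots,K-1$ is unsuccessful with radius at most $\Delta_*$. Let $S$ of them be successful and $U$ unsuccessful.

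Each unsuccessful cycle leaves a radius above $\Delta_*/2$. So the cycles with radius at most $\Delta_*/2$ form an initial run of successful cycles, of length at most $\log_2^+(\Delta_*/\Delta_0)$. Every other successful cycle lowers $f$ by at least $n^{p-1}\epsilon\Delta_*/16$, and no cycle raises $f$. Thus
$$S\le\frac{16F}{n^{p-1}\epsilon\Delta_*}+\log_2^+\frac{\Delta_*}{\Delta_0}.$$
Moreover $2^{S-U}\Delta_0=\Delta_K\ge\min\{\Delta_0,\Delta_*/2\}$, so $U\le S+1+\log_2^+(\Delta_0/\Delta_*)$. Therefore
$$K+1\le2\left[\frac{16F}{n^{p-1}\epsilon\Delta_*}+1+\Big|\log_2\frac{\Delta_0}{\Delta_*}\Big|\right].$$
Lemma 3.2 must apply within that many cycles. One cycle costs at most
$$\sum_{j=1}^pn^{p-j}(j+1)n^j+n^{p-1}\le\tfrac12(p+1)(p+2)n^p$$
evaluations, and $f(x_0)$ costs one more. Substituting $\Delta_*$ completes the proof. ∎

**Remark 3.4.** Since $\psi_r\le\psi$, the theorem holds for the measure of [1] with any $r$. As in [1], it bounds the cost of producing the point. If $L$ is known, one can take $\Delta_0=\Delta_*$ and stop as soon as Lemma 3.2 applies. This *returns* the point after $\mathcal O(n^p+n^{(p+1)/2}W)$ evaluations.

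### 3.2 Unrelaxable Constraints

Suppose that $f$ may be evaluated only in $\Omega$, and that a ball $\mathbb B(c,\rho)\subset\Omega$ is known. In Step 2 take $b=y_i+t(c-y_i)$, with $t\in(0,1]$ small enough that $\|b-y_i\|\le\Delta$, and require also $p\tau\le t\rho$. Convexity gives $\mathbb B(b,p\tau)\subset\Omega$. All evaluations are then feasible, and Theorem 3.3 is unchanged.

## 4 Lower Complexity Bound

We define a search problem on tables, turn it into a smooth potential, and store the table in the coefficients of a polynomial. Learning one table entry will then cost almost $n$ evaluations.

Fix integers $p\ge2$, $q\ge1$ and $\ell\ge(p-1)q$. Constants $C,c>0$ depend only on $p,q,\ell$. Let $B$ be a sufficiently large multiple of $6$, and put $d=B^q$ and $I=\{0,\dots,B-1\}$.

### 4.1 A Search Problem

A *node of level* $i\in\{0,\dots,\ell\}$ is a sequence $(t_i,\dots,t_\ell)$ with entries in $I$. For $i\ge1$, its children are the $B$ nodes $(t,t_i,\dots,t_\ell)$. A node of level $i$ owns $B^i$ *cells*, numbered from $0$. A *table* places a symbol from $\Sigma=\{\bot\}\cup\{0,\dots,B^\ell-1\}$ in every cell.

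A *valid* table is built as follows. Give each node a *share* in $\{0,\dots,B^\ell-1\}$. The *key* of a node of level $i$ is the sum of its children's shares modulo $B^i$, and it is $0$ at level $0$. Each node stores its share in the cell numbered by its key, and stores $\bot$ in its other cells. The task is to find the key $\sigma_*$ of the node $(0)$ of level $\ell$.

**Lemma 4.1.** Suppose that a randomized algorithm reads at most $T$ cells and finds $\sigma_*$ with probability at least $1/2$ on every valid table. Then $T\ge B^\ell/8-1$.

*Proof.* Draw the shares independently and uniformly. Let the algorithm also read the cell it outputs, and assume that it never reads a cell twice. Call a node *opened* once its share has been read. Call it *guessed* if it is opened and has level $0$, or if it is opened while one of its children is unopened.

If $(0)$ is opened, every path from $(0)$ down to level $0$ contains a guessed node. Indeed, an opened node that was not guessed has all its children opened. A node of level $i$ lies on at most $B^i$ of these $B^\ell$ paths. So the sum of $B^{\text{level}}$ over the guessed nodes is then at least $B^\ell$.

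Let $T_\alpha$ count the reads in a node $\alpha$ of level $i\ge1$. Consider a history in which $\alpha$ and one of its children are unopened, and condition on all shares except that child's. That share affects only one unread cell and the key of $\alpha$. Hence the key is uniform among the unread cells of $\alpha$. Each of the first $B^i/2$ reads in $\alpha$ therefore guesses it with conditional probability at most $2/B^i$. Consequently
$$\Pr(\alpha\text{ is guessed})\le\frac{2\,\mathbb ET_\alpha}{B^i}+\Pr(T_\alpha>B^i/2)\le\frac{4\,\mathbb ET_\alpha}{B^i}.$$
This bound is trivial at level $0$. Multiplying by $B^i$ and summing over nodes gives $B^\ell/2\le4(T+1)$. ∎

### 4.2 A Smooth Potential

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Require $\theta'\le2$ everywhere and $\theta'\ge1$ wherever $\frac14\le\theta\le\frac34$. Put
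$$\kappa(s)=\theta(1-4|s|),\qquad V(h)=22\max\{h-1,0\}^3,\qquad\Lambda_i=B(3000B)^i.$$

For $0\le i\le\ell$ and $t\in I$, the *register* $(i,t)$ has two variables: a position $s_{i,t}\in[0,B^i-1]$ and a height $h_{i,t}\in[0,6]$. Together they form a vector $y$ in a box $Y_0$. Given symbols $a=(a_{i,t})$ from $\Sigma$, define
$$k_{i,t}=\mathbf 1_{\{a_{i,t}\ne\bot\}}\,\kappa(s_{i,t}-[s_{i,t}]),\qquad \chi_{i,t}=\big(1-\theta(h_{i,t}-2)\big)\prod_{t'<t}\theta(h_{i,t'}-5),$$
$$\pi_i=\prod_{t}\theta(h_{i,t}-5)\,\theta\big(2k_{i,t}-\tfrac12\big),\qquad \hat\sigma_i=\sum_ta_{i-1,t}\bmod B^i,$$
$$Z_{i,t}=B^{-2i}(s_{i,t}-\hat\sigma_i)^2-1-(1+2h_{i,t})\,\kappa(s_{i,t}-\hat\sigma_i).$$
Here $\bot$ counts as $0$ in the sum, $\hat\sigma_0=0$ and $\pi_{-1}=1$. Starting from $\Phi_{-1}=0$, let
$$\Phi_i=\sum_{t\in I}\Big[\Lambda_i\big(h_{i,t}+V(h_{i,t})(1-2k_{i,t})\big)+\chi_{i,t}\big(\Phi_{i-1}+\Lambda_i\pi_{i-1}Z_{i,t}\big)\Big],$$
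and put $\Phi(y,a)=\Phi_\ell$.

The gate $\chi_{i,t}$ lends the lower levels to the first unfinished register of level $i$. When they finish, $\pi_{i-1}=1$, and $Z_{i,t}$ steers that register to its key.

At most one gate of each level is nonzero, and $-14\le Z_{i,t}\le0$. Since $V(6)=2750$, induction gives $|\Phi_i|\le\Lambda_{i+1}$.

Call $t$ *active* at level $m$ if $h_{m,t}\le3$ and $h_{m,t'}\ge5$ for all $t'<t$. Each level has at most one active index. Say that register $(i,t)$ is *reading* if

- $h_{i,t}\ge1$ and $|s_{i,t}-[s_{i,t}]|\le\frac14$, and
- every level $m>i$ has an active index $t_m$.

It then reads cell $[s_{i,t}]$ of the node $(t,t_{i+1},\dots,t_\ell)$. Reading is a closed condition on $y$. Two properties follow from the formulas.

**(P1)** Where $(i,t)$ is not reading, $\Phi$ does not depend on $a_{i,t}$. Indeed, either $V(h_{i,t})k_{i,t}=\pi_i=0$ for every $a$, or all gates of some higher level vanish.

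**(P2)** Changing $a_{i,t}$ changes $\Phi$ by at most $16\Lambda_{i+1}$. Indeed, it acts only through $\Phi_i$ and through one term $\Lambda_{i+1}\pi_iZ_{i+1,t'}$.

Given a valid table, call $a$ *faithful at* $y$ if, for every reading register, $a_{i,t}$ is the content of the cell it reads. The next lemma shows that near-stationarity reveals $\sigma_*$.

**Lemma 4.2.** Let $a$ be faithful at $y\in Y_0$. Suppose that, for every register $(i,t)$ and every feasible unit direction $v$ along $s_{i,t}$ or $h_{i,t}$,
$$-\partial_v\Phi(y,a)\le\begin{cases}B^{-2\ell}&\text{if }v\text{ is along }s_{i,t}\text{ and }h_{i,t}=0,\\ \Lambda_i/4&\text{otherwise.}\end{cases}\tag{2}$$
Then $|s_{\ell,0}-\sigma_*|<\frac14$.

*Proof.* We prove the following statement by induction on $i$. *If every level $m>i$ has an index $t_m$ with $\chi_{m,t_m}=1$, then every register $(i,t)$ is locked.* Here *locked* means that $h_{i,t}=6$ and $\kappa(s_{i,t}-\sigma)>\frac34$, where $\sigma$ is the key of $(t,t_{i+1},\dots,t_\ell)$. The case $i=\ell$ gives the lemma.

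Fix $t$ and drop the indices on $s$ and $h$. Write $\bar\kappa=\kappa(s-\sigma)$ and $\lambda=\chi_{i,t}\pi_{i-1}$. Faithfulness has two consequences.

First, if $h\ge1$, then $k_{i,t}$ agrees with $\kappa(\cdot-\sigma)$ near $s$. If $h<1$, then $k_{i,t}$ has no effect on $\Phi$ nearby.

Second, $\lambda>0$ implies $\hat\sigma_i=\sigma$. This is clear for $i=0$. For $i\ge1$, each register of level $i-1$ reads a symbol other than $\bot$ in the corresponding child, and that symbol is the child's share.

It follows that
$$\Lambda_i^{-1}\partial_h\Phi_i=1-2\lambda\bar\kappa+V'(h)(1-2\bar\kappa)+e,$$
$$\Lambda_i^{-1}\partial_s\Phi_i=-\big(2V(h)+\lambda(1+2h)\big)\kappa'(s-\sigma)+2\lambda B^{-2i}(s-\sigma).$$
The term $e$ comes from differentiating the gates, and it vanishes for $h\le2$. At most one gate has a nonzero derivative, so $|e|\le2\cdot15=30$. For $h>2$ we have $V\ge22$ and $V'\ge66$.

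As a function of the level-$i$ variables, $\Phi$ equals $\Phi_i$ plus a nonpositive multiple of $\pi_i$ plus a constant. None of the moves below decreases $\pi_i$, so each lowers $\Phi$ at least as fast as it lowers $\Phi_i$. Assume that $h>2$ or $\lambda=1$.

**Case I: $\bar\kappa<\frac14$.** Then $\partial_h\Phi_i\ge\Lambda_i/2$, so (2) forces $h=0$, and hence $\lambda=1$. Since $|\kappa'|\le8$, we have $|s-\sigma|\ge3/32$. Moving $s$ toward $\sigma$ lowers $\Phi_i$ at rate at least $\Lambda_iB^{-2i}/6>B^{-2\ell}$. This contradicts (2).

**Case II: $\frac14\le\bar\kappa\le\frac34$.** Then $|\kappa'(s-\sigma)|\ge4$. Moving $s$ toward $\sigma$ lowers $\Phi_i$ at rate at least $4\Lambda_i$, which again contradicts (2).

**Case III: $\bar\kappa>\frac34$.** Then $\partial_h\Phi_i\le-\Lambda_i/2$, so (2) forces $h=6$.

Thus a register with $h>2$ or $\lambda=1$ is locked. Suppose that some register of level $i$ is not locked, and take the first one. It has $h\le2$ and its predecessors have height $6$, so $\chi_{i,t}=1$. The induction hypothesis, or the definition when $i=0$, gives $\pi_{i-1}=1$. Then $\lambda=1$, a contradiction. ∎

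### 4.3 The Hard Objective Functions

**Codewords.** There is an invertible linear map $\mathsf M$ on $\mathbb F_2^{d/6}$ such that $(\mathsf v,\mathsf{Mv})$ has more than $d/120$ ones whenever $\mathsf v\ne0$. To see this, note that at most $2^{0.3d/6}$ vectors have weight at most $d/120$. A uniformly random invertible map therefore fails with probability at most $2^{0.6d/6}/(2^{d/6}-1)<1$.

Let $\mathcal C\subset\mathbb R^d$ consist of the unit vectors
$$\mathbf c(\mathsf v_1,\mathsf v_2,\mathsf v_3)=d^{-1/2}(-1)^{(\mathsf v_1,\mathsf{Mv}_1,\mathsf v_2,\mathsf{Mv}_2,\mathsf v_3,\mathsf{Mv}_3)}.$$
They are more than $1/6$ apart. Represent the symbols of $\Sigma$ by $\nu=\lceil\log_2|\Sigma|\rceil$ bits, reading unused strings as $\bot$, and put $b=\lfloor d/(6\nu)\rfloor$. Cut the first $\nu b$ bits of $\mathsf v_1+\mathsf v_2$ and of $\mathsf v_1+\mathsf v_3$ into $\nu$ blocks of length $b$. The $\nu$ inner products of corresponding blocks define the *symbol of the codeword*.

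Give each register a further variable $w_{i,t}\in\mathbb B(0,2)\subset\mathbb R^d$. Independently for each register, let $a_{i,t}$ be the symbol of the codeword nearest to $w_{i,t}$ with probability $\theta(2-24\operatorname{dist}(w_{i,t},\mathcal C))$, and let it be $\bot$ otherwise. Define $\tilde\Phi(y,w)=\mathbb E\,\Phi(y,a)$. This function is $C^2$, and (P2) gives
$$\|\nabla_{w_{i,t}}\tilde\Phi\|\le768\,\Lambda_{i+1}.\tag{3}$$

**Addresses.** The cells that register $(i,t)$ can read are indexed by $\ell$ digits in $I$. Digits $1,\dots,i$ are the base-$B$ digits of the cell number, and digit $m>i$ is $t_m$. For this register define smooth vectors $U_m(y)\in\mathbb R^B$ as follows.

- For $m\le i$, $U_m$ is $\theta(h_{i,t})\,\theta(2-4|s_{i,t}-[s_{i,t}]|)$ times the coordinate vector of the $m$-th digit of $[s_{i,t}]$.
- For $m>i$, entry $t'$ of $U_m$ is $(1-\theta(h_{m,t'}-3))\prod_{t''<t'}\theta(h_{m,t''}-4)$.

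Each $U_m$ has at most one nonzero entry, which lies in $[0,1]$. Its partial derivatives have at most one nonzero entry, of size at most $8$. It depends only on variables of level $\max\{m,i\}$.

Split $U_1,\dots,U_\ell$ into $J=\lceil\ell/q\rceil$ consecutive groups of $q$, the last possibly shorter. Let $X_j$ be the tensor product of group $j$, a vector of dimension at most $d$.

An *array* $A$ assigns a vector $A_z\in\mathbb R^d$ to every cell $z$. The vectors of the cells of register $(i,t)$ form a multilinear form $A_{i,t}$ with $J+1$ arguments, determined by
$$A_{i,t}[w,X_1,\dots,X_J]=\sum_{z\in I^\ell}\langle A_z,w\rangle\prod_{m=1}^\ell(U_m)_{z_m}.$$

**Scales.** For a register of level $i$, put $K_i=B\Lambda_{i+1}$, $R_i=\max\{B^i,d^{p-1}\}$ and
$$\rho_0=B^i,\qquad\rho_j=d^{j-1}\ \ (1\le j<p),\qquad\rho_j=R_i\ \ (p\le j\le J).$$
Let $X(y,w)$ collect the blocks $(\rho_0w_{i,t},\rho_1X_1,\dots,\rho_JX_J)$ of all registers. On the block $u=(u^0,\dots,u^J)$ of register $(i,t)$, consider the function
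$$-K_i\,\theta\big(J+5-\|u/R_i\|^2\big)\,A_{i,t}\big[u^0/\rho_0,\dots,u^J/\rho_J\big].\tag{4}$$
Let $g_A$ be the sum of these functions over all registers. The cutoff factor equals $1$ on the image of $X$. If $\ell=(p-1)q$, we omit it. Finally, put
$$\phi(y,w)=\tilde\Phi(y,w)+\sum_{i,t}\frac{K_i}2\Big(\|w_{i,t}\|^2+\prod_{m=1}^{\ell}\|U_m\|^2\Big),$$
where each product uses the vectors of register $(i,t)$. Neither $\phi$ nor $X$ depends on the table, and $g_A$ is linear in $A$.

Let $\eta=B^{-\ell-5}$. Call $A=S+\eta G$ *admissible* for a valid table if

- each $S_z$ is a codeword whose symbol is the content of $z$, and
- all forms $S_{i,t}$ and $G_{i,t}$ have norm at most $48(J+1)$.

Apply Lemma 2.2 to $\phi$ and $X$ on the set of pairs $(y,w)$, with $\zeta=B^{-2\ell}$ and with $\mathcal G$ the family of all $g_A$ for admissible $A$. Since $n_1+n_2\le CB^{q+1}$, this is possible for every $n\ge B^{q+2}$. We obtain one set $\Omega$, one point $x_0$, and objectives $f_A=f_0+g_A\circ u$.

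**Lemma 4.3.** Let $A$ be admissible for a valid table. Then:

(a) $D^pf_A$ is Lipschitz with constant $L_0=CB^4d^{-p(p-1)/2}$, and it is constant if $\ell=(p-1)q$;

(b) $f_A(x_0)-\inf_\Omega f_A\le F_0=CB^{\ell+4}$;

(c) at every $x\in\Omega$ with $\psi(f_A;x)\le1$, we have $|s_{\ell,0}-\sigma_*|<\frac14$.

*Proof.* (a) The function (4) equals $-K_i\prod_{j<p}(R_i/\rho_j)\cdot\tilde g(u/R_i)$, where
$$\tilde g(u)=\theta(J+5-\|u\|^2)\,A_{i,t}[u^0,\dots,u^J].$$
The product rule gives $\|D^{p+1}\tilde g\|\le C$. So the derivative of order $p+1$ of (4) has norm at most
$$\frac{CK_i}{R_i\prod_{j<p}\rho_j}\le\frac{CB^{i+3}}{d^{p-1}\,B^i\,d^{(p-1)(p-2)/2}}=CB^3d^{-p(p-1)/2}.$$
There are $(\ell+1)B$ registers, and $D^{p+1}f_0=0$ because $p\ge2$. If $\ell=(p-1)q$, then $J=p-1$ and $f_A$ is a polynomial of degree at most $p$.

(b) Let $\omega_{i,t}(y)=\sum_zS_z\prod_m(U_m)_{z_m}$. At most one term is nonzero, so $\|\omega_{i,t}\|=\prod_m\|U_m\|$. Therefore
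$$\Psi_S:=\phi+g_S\circ X=\tilde\Phi+\sum_{i,t}\frac{K_i}2\|w_{i,t}-\omega_{i,t}(y)\|^2,$$
and $|\Psi_S|\le CB^{\ell+4}$. On the image of $X$, both $|g_G|$ and $\|\nabla g_G\|$ are at most $CB^{\ell+4}\le1/\eta$. Now apply Lemma 2.2(a).

(c) By Lemma 2.2(b) and the bound on $\nabla g_G$, every feasible direction $\mathbf v$ at $(y,w)$ satisfies
$$-\partial_{\mathbf v}\Psi_S\le4\|X'\mathbf v\|+\zeta\|\mathbf v\|.\tag{5}$$
Move $w_{i,t}$ toward $\omega_{i,t}$. By (3) and (5),
$$K_i\|w_{i,t}-\omega_{i,t}\|\le768\Lambda_{i+1}+4B^i+1.$$
For large $B$ this gives $\|w_{i,t}-\omega_{i,t}\|<1/24$.

If $(i,t)$ is reading a cell $z$, then $\omega_{i,t}=S_z$. Near $w_{i,t}$, the random symbol is then the content of $z$ with probability one. By (P1), the symbols of the other registers are irrelevant near $y$. So near $(y,w)$ the function $\tilde\Phi$ equals $\Phi(\cdot,a)$ for one fixed $a$ that is faithful at $y$.

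It remains to verify (2). Let $v$ be a feasible unit direction along a variable of level $m$. Extend it to $\mathbf v$ by moving each $w_{i,t}$ with velocity $\partial_v\omega_{i,t}$. This direction is feasible because $\|w_{i,t}\|<2$, and $\partial_{\mathbf v}\Psi_S=\partial_v\Phi(y,a)$.

Only the blocks of registers with $i\le m$ move. In such a block, $X_j$ moves only if $m>(j-1)q$. Hence every moving component has scale $\rho_j\le B^m$. Thus $\|X'\mathbf v\|\le CB^{m+1/2}$ and $\|\mathbf v\|\le CB^{1/2}$, and the right side of (5) is at most $B^{m+1}/4\le\Lambda_m/4$.

If $v$ is along $s_{m,t}$ and $h_{m,t}=0$, then no address vector moves, and the right side of (5) equals $\zeta$. So (2) holds, and Lemma 4.2 applies. ∎

### 4.4 Worst-Case Lower Bound for Randomized Methods

A *method* knows $\Omega$, $x_0$ and all parameters. It may use randomness and arbitrary measurable computations, and it may request exact values of $f$ anywhere in $\mathbb R^n$.

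**Lemma 4.4.** Suppose that a method makes at most $Q$ evaluations and, for every admissible $A$, returns $x\in\Omega$ with $\psi(f_A;x)\le1$ with probability at least $2/3$. Then $Q\ge c\,dB^\ell/\log^2B$.

*Proof.* Regard a table as a string of $N=\nu(\ell+1)B^{\ell+1}$ bits. On strings that do not represent valid tables, declare every output correct. We construct a protocol as in Theorem 2.3. For each cell $z$, the players hold strings $\mathsf a_z$ and $\mathsf b_z$ of $\nu b$ bits, which they pad with zeros to length $d/6$.

*The random instance.* With independent public uniform strings $\mathsf v_z$, put
$$S_z=\mathbf c(\mathsf v_z,\ \mathsf v_z+\mathsf a_z,\ \mathsf v_z+\mathsf b_z).$$
Its symbol is the content of $z$. We can write $S=S^1+S^2$, where the first player knows $S^1$ and the second knows $S^2$. Let $G$ have independent $\mathcal N(0,1/d)$ entries, and put $A=S+\eta G$.

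Splitting the codewords into their six blocks writes $S_{i,t}$ as a sum of six forms. Each of them, taken alone, has independent uniform entries $\pm d^{-1/2}$ on its block. For such a form, or for $G_{i,t}$, the value at fixed unit arguments exceeds $4(J+1)$ in size with probability at most $2e^{-8d(J+1)^2}$.

Each unit sphere involved has a $\frac1{2(J+1)}$-net with at most $(4J+5)^d$ points. The norm of a form is at most twice its largest absolute value on the product of these nets. A union bound over the nets and the registers shows that, for a valid table and large $B$, the array $A$ is admissible with probability at least $0.99$.

*The simulation.* Let $D=(\ell+1)B^{\ell+1}d$ be the number of entries of $A$. Each evaluation of $f_A$ is a known affine function of $A\in\mathbb R^D$. Orthonormalize the linear parts as they occur, skipping dependent ones. The method then observes $\langle v_k,A\rangle$ for at most $\min\{Q,D\}$ adaptively chosen orthonormal vectors $v_k$. Given $S$, the method's coins and the earlier observations, the next observation has law $\mathcal N(\langle v_k,S\rangle,\eta^2/d)$.

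The players run the method with public coins. At step $k$ they exchange $\langle v_k,S^1\rangle$ and $\langle v_k,S^2\rangle$, each rounded to within $\eta/(100D\sqrt d)$. These numbers are at most $\sqrt D$ in size, so this takes $C\log B$ bits. They add a public $\mathcal N(0,\eta^2/d)$ variable to the sum and use the result as the observation.

Two Gaussians with standard deviation $\varsigma$ whose means differ by $\varepsilon$ are within total variation distance $\varepsilon/(2\varsigma)$. So each step contributes at most $1/(100D)$, and the simulated run is within $0.01$ of the true run. The players output $[s_{\ell,0}]$. By Lemma 4.3(c), this equals $\sigma_*$ with probability at least $2/3-0.02>0.6$.

For large $B$ we have $b\ge cd/\log B\ge C_0\log_2N$. One input bit can be obtained by reading one cell. Theorem 2.3 and Lemma 4.1 therefore give
$$B^\ell/8-1\le C_0\big(1+CQ\log B/b\big),$$
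which proves the lemma. ∎

Choosing the parameters gives the lower bound.

**Theorem 4.5.** For every integer $p\ge2$ and all $\delta,\gamma>0$ there is an $n_0$ with the following property. Let $n\ge n_0$, and let $L,F,\epsilon>0$ satisfy $W=L^{1/p}F\epsilon^{-(p+1)/p}\le n^\gamma$. Then there are a closed convex set $\Omega\subset\mathbb R^n$ and a point $x_0\in\Omega$ for which the following holds. If a method makes at most $Q$ evaluations and, for every $f$ satisfying A2 and A3, returns $x\in\Omega$ with $\psi(x)\le\epsilon$ with probability at least $2/3$, then
$$Q\ge n^{-\delta}\big(n^p+n^{(p+1)/2}W\big).$$

*Proof.* Choose $q\ge1$ with $(2p+9)/(q+2)\le\delta$. Let $B$ be the largest multiple of $6$ with $B^{q+2}\le n$, so that $d\ge cn/B^2$. Set
$$\ell=\max\Big\{(p-1)q,\ \big\lfloor\log_B\big(Wd^{(p-1)/2}\big)\big\rfloor-7\Big\}.$$
Since $W\le n^\gamma$, the integer $\ell$ is bounded in terms of $p,\delta,\gamma$. All the constants above can thus be chosen to depend only on these three numbers.

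Put $\varrho=F/(\epsilon F_0)$. Replace $\Omega$, $x_0$ and $f_A$ by $\varrho\Omega$, $\varrho x_0$ and $\epsilon\varrho f_A(\cdot/\varrho)$. This multiplies $\psi$ by $\epsilon$ and gives A3.

If $\ell=(p-1)q$, then A2 holds because the $p$-th derivative is constant. Otherwise,
$$L_0^{1/p}F_0\le CB^{\ell+6}d^{-(p-1)/2}\le B^{\ell+7}d^{-(p-1)/2}\le W.$$
This says that the rescaled Lipschitz constant $\epsilon L_0/\varrho^p$ is at most $L$, so A2 holds again.

By the choice of $\ell$, we have $B^\ell\ge\max\{d^{p-1},B^{-8}Wd^{(p-1)/2}\}$. Lemma 4.4 now gives
$$Q\ge\frac{c\,\big(d^p+d^{(p+1)/2}W\big)}{B^{8}\log^2B}\ge B^{-(2p+9)}\big(n^p+n^{(p+1)/2}W\big)$$
for large $n$. Finally, $B^{2p+9}\le n^\delta$. ∎

**Remark 4.6.** Theorem 4.5 also holds for the measure $\psi_r$ of [1], once $r$ is small enough in terms of the other parameters. It suffices to show, before rescaling, that $\psi_r(x)\le1$ implies $|s_{\ell,0}-\sigma_*|<\frac13$.

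Suppose that there were counterexamples with $r\to0$. There are finitely many tables, and their admissible arrays form compact sets. The points are bounded, because they lie within distance $r$ of the graph in Lemma 2.2. The measure $\psi_r$ is continuous in the point and nonincreasing in $r$ [1, Section 2], and it is $1$-Lipschitz in the gradient. A limit of counterexamples would therefore satisfy $\psi\le1$ and $|s_{\ell,0}-\sigma_*|\ge\frac13$. This contradicts Lemma 4.3(c).

## 5 Conclusion

The nonconvex bound of Davar and Grapiglia is the case $p=1$ of the bound $\mathcal O(n^p+n^{(p+1)/2}W)$, which a finite-difference trust-region method attains for every order of smoothness. For $p\ge2$, neither exponent of $n$ can be lowered over general convex sets, even with randomization.

The lower bound loses a factor $n^\delta$, requires $W$ to be polynomial in $n$, and uses a specially constructed feasible set. It does not determine the complexity for $\Omega=\mathbb R^n$, for boxes, or for $\psi_r$ with a fixed radius. The upper bound counts exact function values only, and does not address noise or the arithmetic cost of the subproblems.
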